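# The Exact Worst Case of Implicit Coordination: Monotone Update Rules in Balanced Networks of Large qLRU Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caches at overlapping base stations can be coordinated by a single bit, with which the user tells the serving cache whether to update its state. Under two standard approximations, and with equal characteristic times, qLRU caches using the *lazy* update rule are known to approach the optimal hit ratio. We show that this conclusion fails for the real caches, and we determine what replaces it.

We consider stationary Poisson requests, arbitrary cell overlaps and location-dependent popularity. The caches and the catalogue grow first, and then the admission probability $q$ vanishes. We study every rule in which only the serving cache may be updated, and each of $k$ reachable copies is refreshed with probability $p_k$, where $1=p_1\ge p_2\ge\cdots$. In *balanced* networks, where all caches evict at asymptotically the same age, the worst-case ratio to the optimal hit ratio is exactly $1/(1+\sup_k(kp_k-p_{k+1}))$. This equals $1/2$ for *lazy*, as it does for the naive *blind* rule. No rule in the class can guarantee more than $1-1/e$, and exactly one guarantees that much in balanced networks. The proofs concern the actual LRU lists and use neither approximation.

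## I. Introduction

In a dense cellular network, a user can often download from several base stations (BSs). Their caches should then store complementary contents, but the best allocation is NP-hard to compute and depends on popularities that are difficult to estimate [3].

Leonardi and Neglia [1] proposed to obtain coordination *implicitly*. Each BS runs an ordinary qLRU cache, and an *update rule* decides which hits move a content to the front. Their *lazy* rule counts a hit only if no other cache could have served it. A copy is then refreshed at a rate equal to its marginal contribution to the hit rate.

Two questions follow. How close to the optimum can an update rule bring the real caches, and which rule is best? The available analysis suggests that *lazy* reaches the optimum whenever the caches have the same characteristic time [2]. We answer both questions in that regime, for large caches and a natural class of rules, and the answers are different.

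### A. Related work

Update rules for overlapping LRU caches were introduced in [4]. The analysis in [1] rests on two approximations. The *characteristic time approximation* (CTA) [5], [6], [7] replaces each cache by timers. The *exponentialization approximation* (EA) then replaces the timers of a content by a Markov chain in which copies disappear one at a time. Under both, [1] proves that qLRU-Lazy is asymptotically optimal in a fully symmetric topology and locally optimal in general, with cell-dependent values of $q$ if necessary.

Neglia, Leonardi, Ricardo and Spyropoulos [2] strengthened local optimality to global optimality. Their policy, qLRU-Δ, uses the lazy rule when the metric is the hit ratio. Their result allows location-dependent popularity. It assumes CTA, EA, and admission probabilities that make all characteristic times scale alike. Exact convergence results are available for Gibbs sampling and annealing schemes [8], [9], which use popularity information and communication among BSs.

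Our constants come from game theory. Gairing [10] studied covering games in which an element covered by $k$ players pays a fraction $p_k$ of its weight to each. He bounded their price of anarchy and found the rule that achieves $1-1/e$. The trade-off between their best and worst equilibria is studied in [11]. The static inequality (3) and the optimal sequence (4) below are taken from this theory. It does not say which equilibrium a network of caches selects, if any.

It is also known that simultaneous revisions can change the equilibria selected by logit dynamics [12]. We exploit a related effect, although our caches change one copy at a time. Our comparison of entry and exit times is in the spirit of Ellison [13].

### B. Paper contribution

All results concern the monotone rules of Sec. II, stationary Poisson requests, and the limit of large caches followed by $q\to0$.

First, we prove that real caches in a balanced network settle in equilibria of a covering game. This gives a performance guarantee for every rule.

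Second, for every rule we construct networks that are provably balanced and in which the caches select an essentially worst equilibrium. This happens in steady state, so waiting longer does not help. For *lazy*, EA predicts the optimum, whereas the real caches can obtain as little as half of it.

Third, we deduce that $1-1/e$ is a ceiling for the whole class, and we identify the unique rule that attains it in balanced networks. Like *lazy*, it needs one bit per request.

## II. Network Operation

There are $B$ base stations, each with a cache organized as a list of $C$ contents of equal size. A user $u$ reaches a nonempty set $I_u$ of BSs. When she requests a content, she learns which of them store it. Suppose that $k$ of them do.

1. If $k=0$, the request is a miss. A uniformly chosen BS in $I_u$ retrieves the content. With probability $q$, it inserts the content at the front of its list and evicts the last one.
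2. If $k\ge1$, the request is a hit. The user chooses one of the $k$ BSs uniformly and sets an update bit with probability $kp_k$. If the bit is set, that BS *refreshes* its copy, i.e., moves it to the front.

Each reachable copy is thus refreshed with probability $p_k$. A *monotone update rule* is a sequence satisfying
$$1=p_1\ge p_2\ge\dots\ge0,\qquad kp_k\le1 .$$
The *lazy* rule of [1] has $p_k=0$ for $k\ge2$. The *blind* rule, in which the serving cache always updates, has $p_k=1/k$. We define
$$\chi(p)=\sup_{k\ge1}\,(kp_k-p_{k+1}).$$

## III. Model

### A. Large caches

Users with the same set $I_u$ are merged into one. User $u$ requests content $f$ according to an independent Poisson process of rate $\lambda_{f,u}$. A user is *private* to $b$ if $I_u=\{b\}$.

We assume that a content requested in a cell is also requested, at some positive rate, by the private user of that cell. A missing copy can then always be inserted at a rate of order $q$, as in the analysis of [1].

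A *network* consists of the BSs, finitely many content *types* with their rates, and a number $c>0$. More than $c$ types are requested in every cell. At scale $N$, there are $N$ contents of each type and $C=\lfloor cN\rfloor$.

The lists form a finite Markov chain, which we consider in any stationary regime. All caches are then full and store only contents requested in their cells. The *efficiency* $\mathcal E(q,N)$ is the stationary hit ratio divided by that of the best static allocation.

We write *w.h.p.* for "with probability tending to 1 as $N\to\infty$, with $q$ fixed". The notation $o(\cdot)$ refers to $q\to0$, and hidden constants depend on neither $q$ nor $N$.

### B. The strength of a copy

Fix a content $f$. Its *configuration* $x$ is the set of BSs that store it. With $k_u=|I_u\cap x|$, its hit rate and the refresh rate of its copy at $b\in x$ are
$$H_f(x)=\sum_{u:\,k_u\ge1}\lambda_{f,u},\qquad r_b(x)=\sum_{u:\,b\in I_u}\lambda_{f,u}\,p_{k_u}.$$
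We call $r_b(x)$ the *strength* of the copy. Strengths are positive. By monotonicity, an insertion can only lower the strengths of the other copies, and an eviction can only raise them.

Given $\gamma>0$, a copy is *weak* if its strength is below $\gamma$ and *strong* if it is above. A configuration is an *equilibrium* if it has no weak copy and no missing copy would be strong once inserted. We use Rosenthal's potential [14],
$$\phi(x)=\sum_u\lambda_{f,u}(p_1+\dots+p_{k_u})-\gamma|x|,$$
which satisfies
$$\phi(x)-\phi(x\setminus\{b\})=r_b(x)-\gamma .\tag{1}$$

### C. Balanced networks

The *age* of a copy is the time since it was last inserted or refreshed. Put
$$L=\ln(1/q),\qquad T^\pm=(1\pm\eta)L/\gamma .$$

A network is *balanced* for a rule if some $\gamma>0$ has the following property. For every $\eta>0$, every sufficiently small $q$ and every fixed time interval, w.h.p.

- **(U)** no copy has age greater than $T^+$;
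- **(L)** no copy is evicted at an age smaller than $T^-$.

In other words, all caches have the same characteristic time to first order. This is the case in which the optimality results of [1], [2] need no cell-dependent tuning of $q$.

## IV. The Efficiency of an Update Rule

**Theorem IV.1.** *Let $p$ be a monotone update rule.*

1. *In every network that is balanced for $p$,*
$$\liminf_{q\to0}\,\liminf_{N\to\infty}\ \mathcal E(q,N)\ \ge\ \frac1{1+\chi(p)} .$$
2. *For every $\varepsilon>0$, there is a network that is balanced for $p$ and satisfies*
$$\limsup_{q\to0}\,\limsup_{N\to\infty}\ \mathcal E(q,N)\ \le\ \frac1{1+\chi(p)}+\varepsilon .$$

Balance is a hypothesis in part 1 and a conclusion in part 2. The network in part 2 does not depend on $q$.

### A. Balanced networks settle in equilibria

**Proposition IV.2.** *In a balanced network, the probability that a given content is not in equilibrium tends to 0 when $N\to\infty$ and then $q\to0$, uniformly over the contents.*

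The proof is in Appendix B. It shows that all but a vanishing fraction of the losses of potential are repaid by the next transition.

To deduce part 1, we use the price-of-anarchy argument of [10]. Let $x$ be an equilibrium and $y$ any configuration of the same content. Put $i_u=|I_u\cap(x\setminus y)|$, $j_u=|I_u\cap(y\setminus x)|$ and $p_0=0$. The equilibrium conditions give
$$\gamma|x\setminus y|\le\sum_u\lambda_{f,u}\,i_up_{k_u},\qquad \gamma|y\setminus x|\ge\sum_u\lambda_{f,u}\,j_up_{k_u+1}.\tag{2}$$

Consider the quantity $\mathbf 1\{I_u\cap y\ne\emptyset\}+i_up_{k_u}-j_up_{k_u+1}$. It is at most 0 when $k_u=0$. When $k_u=k\ge1$, it is at most

- $1+kp_k-p_{k+1}$, if $j_u\ge1$;
- $1+(k-1)p_k$, if $j_u=0$ and $I_u$ meets $y$;
- $kp_k$, if $I_u$ does not meet $y$.

Each bound is at most $1+\chi$. Together with (2), this yields
$$H_f(y)-\gamma|y|\le(1+\chi)H_f(x)-\gamma|x| .\tag{3}$$

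Sum (3) over the contents, with $y$ taken from an optimal allocation. The terms in $\gamma$ cancel because the caches are full. Contents out of equilibrium contribute an expected error of $o(1)N$, while the optimal hit rate is of order $N$. This proves part 1.

### B. Real caches can select the worst equilibrium

Under EA, with characteristic times asymptotic to $L/\gamma$, the lazy rule concentrates each content on the maximizers of $H_f(x)-\gamma|x|$ [2]. With full caches, such an allocation is optimal.

To see what EA misses, take the lazy rule and $\gamma=1$. Let two cells share users of very large rate $D$, and let each also have private rate 2. Under EA, the shared users lose their last copy at a rate of at most about $q^{D}$. In the real system, however, they refresh neither copy while both are present. The two copies can grow old together and leave almost simultaneously. This happens at a rate of at least $q^{4+o(1)}$, *however large $D$ is*.

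Such events are too rare to affect the hit ratio directly. But they can be much more frequent than the transitions between equilibria, and so they can decide which equilibrium prevails. Our construction has three parts.

- *Blocks* can store a content inefficiently, in "columns", or efficiently, in "rows". Leaving the column configuration requires many rare events at once.
- *Helpers* overlap the rows and can drive them out. Normally they are weak, because their other users are covered by *guards*.
- Occasionally all guards expire together. The helpers then become strong and can reset a block to its columns.

We make resets much more frequent than escapes from the columns. Appendix C controls the eviction ages of the real lists. Appendix D gives the construction for every monotone rule and proves part 2.

### C. The best update rule

**Corollary IV.3.** *In the limit of Theorem IV.1, the worst-case efficiency over balanced networks is exactly $1/2$ for both lazy and blind. No monotone update rule guarantees more than $1-1/e$. The only one that guarantees $1-1/e$ in all balanced networks is Gairing's sequence*
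$$p_k^*=\frac{(k-1)!}{e-1}\sum_{i\ge k}\frac1{i!}.\tag{4}$$

*Proof.* Both lazy and blind have $\chi=1$. For any rule, a telescoping sum gives
$$1=p_1=\sum_{k\ge1}\frac{kp_k-p_{k+1}}{k!}\le(e-1)\chi .$$
Equality holds exactly when $kp_k-p_{k+1}=1/(e-1)$ for all $k$, which gives (4). Finally,
$$kp_k^*=\frac1{e-1}\Big(1+\frac1{k+1}+\frac1{(k+1)(k+2)}+\cdots\Big)$$
equals 1 for $k=1$ and decreases, so $p^*$ is a monotone update rule. ∎

Under this rule, a user who sees one, two or three copies sets the update bit with probability about $1$, $0.836$ or $0.762$, respectively.

## V. Conclusions

For large qLRU caches with vanishing $q$, the worst-case efficiency of a monotone update rule in balanced networks is governed by its worst equilibrium. Rewarding a copy for its marginal contribution is therefore not the best worst-case design: redundant hits should receive partial credit.

Our examples use irregular overlaps, location-dependent popularity, large catalogues and very small $q$. They do not conflict with the accuracy that [1] observed on regular topologies. We give no guarantee for unbalanced networks, and the worst case for circular cells with a common popularity profile is not settled here.

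## Appendix A: A Poisson Representation

From now on, time is scaled so that $\gamma=1$. The following independent processes generate exactly the transition rates of Sec. II.

- For each $f$, $u$ and $b\in I_u$, *proposals* arrive at rate $q\lambda_{f,u}/|I_u|$. A proposal inserts $f$ at $b$ if no BS in $I_u$ stores it. In particular, $b$ always stores $f$ just after a proposal from its private user.
- For each $(f,b)$, let $\Pi_{f,b}$ be a unit-rate Poisson process on $\mathbb R\times\mathbb R_+$. A stored copy is refreshed at time $t$ when $\Pi_{f,b}$ has a point $(t,z)$ with $z$ below its current strength.

An *$r$-gap* of $(f,b)$ is a time interval in which $\Pi_{f,b}$ has no point below level $r$. An *$r$-lapse* is an $r$-gap of length $T^-$.

Fix a content, a level $r$ and a time horizon polynomial in $1/q$. We use three facts. The first and third hold outside an event that depends only on the processes of this content and has probability smaller than any power of $q$.

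**(F1)** *Under (U), if $r\le1$, no copy stays stored with strength at most $r$ for a time $q^{-r-3\eta}$.*

Indeed, cut time into pieces of length $T^++1$. These are $r$-gaps independently, each with probability at least $q^{r+\eta}/e$. An interval of the stated length therefore contains none with probability at most $\exp(-q^{-\eta})$. A union bound covers the horizon. A copy that survived such a gap would violate (U).

**(F2)** *If its cache satisfies (L), a copy whose strength was at least $r$ during the last $T^-$ time units can be evicted only at the end of an $r$-lapse. Such a lapse ends in a given unit interval with probability $O(q^{r(1-\eta)})$.*

The estimate holds because the lapse contains a fixed interval of length $T^--1$.

**(F3)** *Every cell in which the content is requested receives a private proposal in every interval of length $q^{-1-\eta}$.*

We also use the law of large numbers in the following form. Given the past at a fixed time, events determined by the future Poisson processes of distinct contents are independent. The number that occur is therefore w.h.p. within any fixed positive multiple of $N$ of its conditional mean. For fixed $q$, we use only finitely many such statements.

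## Appendix B: Proof of Proposition IV.2

Fix a content. Choose $\theta\in(0,1]$ below all its possible strengths and below all nonzero differences among these strengths and 1. Take $\eta=\theta/20$ and a horizon of length $W=q^{-2}$.

We work on the event that (U), (L) and (F1) hold, the last for every possible strength below 1. The number of transitions is at most $B$ plus twice the Poisson number of proposals. By Cauchy–Schwarz, the complementary event is thus negligible in the expectations below.

A *stage* is a maximal interval in which the configuration is constant. The expected number of stages is $O(qW)$. In a given stage, let $r$ be the smallest strength, with $r=\infty$ if there is no copy, and let $\rho=\min(r,1)$.

By (F1), a stage with $r<1$ lasts at most $q^{-r-3\eta}=o(1/q)$. Hence the content has a weak copy during an expected fraction $o(1)$ of the time. It remains to consider missing copies that would be strong.

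Call a stage *faulty* if one of the following occurs.

1. Within time $L/4$ of its start, there is a proposal, or some copy has no Poisson point below its strength in this stage.
2. We have $r<1$, and a proposal arrives within time $q^{-r-3\eta}$ of its start.
3. Within the stage, a copy of strength greater than $\rho$ goes unrefreshed for time $T^-$.
4. Within the stage, two copies go unrefreshed for times $T^-$ and $L/2$, ending at the same instant.
5. The stage ends with a proposal at which some copy has age at least $L/2$.

Given the past at the start of the stage, events 1 and 2 have probability $o(1)$. Events 3 and 4 require gaps whose probability per unit time is
$$O\big(q^{(\rho+\theta)(1-\eta)}+q^{\rho(1-\eta)+\theta/2}\big)=O(q^{\rho+\theta/4}).$$
For a stage with $r<1$, this gives probability $O(q^{\theta/4-3\eta})=o(1)$. Over all stages with $r\ge1$, it gives $O(Wq^{1+\theta/4})$ expected occurrences. Event 5 requires a proposal at the end of a $\theta$-gap of length $L/2$, which happens at rate $O(q^{1+\theta/2})$. The expected number of faulty stages is therefore $o(qW)$.

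Call a stage *regular* if it is not faulty and lasts longer than $L/4$. Every copy is refreshed during such a stage. By (L), it follows that

- if a regular stage ends with an eviction, the evicted copy has strength $r\le1$;
- if $r<1$, a regular stage does end with an eviction;
- after a regular stage, all ages are below $L/2$.

A stage that is neither faulty nor regular ends with an eviction within time $L/4$. Since $T^->3L/4$, it cannot follow a regular stage. At most $B$ evictions can occur consecutively. Thus the expected number of irregular stages is also $o(qW)$, even if we include the first and last stages of the horizon.

Now apply (1). An eviction that ends a regular stage does not decrease $\phi$. Inserting a copy of strength $r'<1$ decreases $\phi$ by $1-r'$. If the next stage is regular, it ends by evicting a copy of strength at most $r'$, which recovers the loss. Inserting a strong copy increases $\phi$ by at least $\theta$.

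Since $\phi$ is bounded, the expected number of strong insertions is $o(qW)$. But whenever a missing copy would be strong, private proposals insert it at a rate of order $q$. This situation therefore occupies an expected fraction $o(1)$ of the horizon. Stationarity completes the proof, and the estimates are uniform because there are finitely many types. ∎

## Appendix C: Controlling the Eviction Ages

A *filler* is a content requested only by the private user of one BS, at rate 1.

**Lemma C.1.** *Consider any finite set of original types, with total request rate $\Lambda$ at scale 1. Add $G\ge c+4B\Lambda+4$ filler types at every BS. For every $\eta>0$ and all sufficiently small $q$:*

1. *(U) holds w.h.p.;*
2. *at any fixed time, w.h.p. only $o(1)N$ contents have a weak copy;*
3. *if, for a constant $\beta>0$, a cache stores w.h.p. at least $\beta N$ fillers at any fixed time, then w.h.p. it satisfies (L).*

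*Proof.* At least $(G-c)N$ of its fillers are missing from each cache. In a unit interval, each cache therefore performs w.h.p. at least
$$(4B\Lambda+3)\,qN\tag{5}$$
evictions. Original contents receive proposals at total rate $q\Lambda N$.

Let $r_1>\dots>r_J$ be the possible strengths below 1. Choose $0<\iota\le\eta/(J+2)$, with $r_1(1+\iota)<1$ if $J\ge1$, and put $T_j=(1+j\iota)L$.

Call a content *$j$-weak* if it has a copy of strength at most $r_j$. No content is $(J+1)$-weak. Let $\Psi_j(t)$ count all copies of $j$-weak contents. We prove by induction that w.h.p.
$$\Psi_j(t)=O(NqLe^{r_jT_j}).\tag{6}$$

Let $j\le J+1$, and assume (6) for all smaller indices. Call a copy *idle at $t$* if it is stored and unrefreshed throughout $[t-T_j,t-1]$. Consider the idle copies of contents that are not $j$-weak at time $t-T_j$. They are of three kinds.

- Original contents with a proposal in the interval contribute $O(NqLe^{-r_{\min}T_j})$ in expectation, where $r_{\min}>0$ is the smallest possible strength.
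- Other contents whose strengths are initially at least 1, including all fillers, contribute $O(Ne^{-T_j})$.
- Other contents whose smallest initial strength is $r_i$, with $i<j$, contribute $O(\Psi_ie^{-r_iT_j})=O(NqLq^{r_i\iota})$.

The last two bounds use the fact that strengths cannot decrease without an insertion. All three are $o(q)N$. Hence w.h.p. there are at most $qN$ such idle copies.

Call $t$ *late* if some cache then holds a copy older than $T_j$. Every copy evicted from that cache during $[t-1,t]$ was behind this old copy in the list, so it is idle at $t$. By (5), at least $(4B\Lambda+2)qN$ of these evicted copies were counted in $\Psi_j(t-T_j)$.

For $j=J+1$ this is impossible. Thus w.h.p. no integer time in a fixed interval is late, and all ages are at most $T_{J+1}+1\le T^+$. Statement 1 therefore follows once the induction is complete.

For $j\le J$, consider the window $[0,2T_j]$. A copy can join the count $\Psi_j$ only when its content is inserted somewhere. The total increase of $\Psi_j$ in the window is thus w.h.p. at most $4B\Lambda qNT_j$. There are two cases.

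*All integer times in $[T_j,2T_j]$ are late.* Then at least $(T_j-1)(4B\Lambda+2)qN$ distinct copies leave the count. For small $q$, we obtain $\Psi_j(2T_j)\le\Psi_j(0)-qN$.

*Some integer $t\in[T_j,2T_j]$ is not late.* At time $t-T_j$, at least $\Psi_j(t-T_j)/B$ contents are $j$-weak. For each, choose a copy of strength at most $r_j$. With probability $e^{-r_jT_j}$, the interval $[t-T_j,t]$ is an $r_j$-gap for it. In that case the content must lose a counted copy, since otherwise the chosen copy would make $t$ late. The law of large numbers, applied at each candidate time $t$, gives w.h.p.
$$\Psi_j(2T_j)\le\big(1-e^{-r_jT_j}/B\big)\Psi_j(0)+O(NqL).$$

In both cases,
$$\Psi_j(2T_j)\le\max\big\{\Psi_j(0)-qN,\ O(NqLe^{r_jT_j})\big\}.$$
Since $\Psi_j\le BcN$, iterating over $\lceil Bc/q\rceil$ windows and using stationarity proves (6). The case $j=1$ gives statement 2.

For statement 3, fix an integer $t$. Of the fillers in the cache at time $t$, w.h.p. $\Omega(Nq^{1-\eta})$ have a 1-gap on $[t,t+T^-+1]$. The cache performs only $O(NqL)$ evictions in that interval, so one of these fillers survives. Every copy evicted during $[t+T^-,t+T^-+1]$ is behind it and hence has age at least $T^-$. Finitely many values of $t$ cover any fixed interval. ∎

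## Appendix D: Proof of Theorem IV.1, Part 2

### A. Parameters

Choose $k$ with $kp_k-p_{k+1}$ positive and arbitrarily close to $\chi$. We may assume $p_{k+1}<p_k$. Indeed, if the two are equal, increasing $k$ by one does not decrease this quantity, and $p_k\to0$.

Fix a small rational $\delta>0$ and put
$$\alpha=\frac{1+\delta}{p_k},\quad \sigma=\frac{1-\delta}{p_k},\quad a=1-\delta-p_{k+1}\sigma,\quad g=\Big\lceil\frac2\delta\Big\rceil,\quad \omega=\frac{\delta^2}{32\alpha g}.$$

Choose $A>0$ and positive integers $h,m$ such that
$$At\,p_{2t-1}>1\ \ (t=1,2,4,\dots,2^{h-1}),\qquad Amp_m\le\omega h,\qquad m\ge2^hA/\delta .\tag{7}$$
This is always possible. If $\liminf_i ip_i=0$, take $h=1$, $A=2$ and a suitable large $m$. Otherwise $\mu=\inf_i ip_i>0$, and we take $A=3/\mu$, $h\ge A/\omega$ and $m$ large.

Choose integers $s$ and $s'=s(1+\delta)/(1-\delta)$, with $h$ dividing $s'$. Define
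$$P=gs'/h,\qquad R=\lfloor\delta s'/(4\alpha)\rfloor,\qquad \kappa=m(3+PAp_m).$$
By (7), $\kappa\le3m+\delta^2s'/(32\alpha)$. We take $s$ large enough that
$$R\delta/4>\kappa+3 .\tag{8}$$

### B. The demand for one content

There are $P$ *reservoir users*, each of rate $A$. All of them are covered by $m$ *guard* cells, and each guard has private rate 2. There are also $n$ identical *blocks*, each built as follows.

- There are $s$ *stripes*, each consisting of $k$ *column* cells, and there are $s'$ *row* cells. For each stripe and row, a user of rate $\alpha/s'$ is covered by that row and by the columns of that stripe. These users have total rate $\alpha$ per stripe and $\sigma$ per row.
- The rows are divided into $h$ equal *waves*. A row in wave $i$ also covers $t=2^{i-1}$ *outer users*, each of rate $a/t$.
- Such a row has $g$ *teams* of $t$ *helper* cells. Within each team, every helper covers a different outer user of the row and has private rate $1-1/t$.
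- Each wave has $P$ teams, which are matched with the $P$ reservoir users. Every helper covers the reservoir user of its team.

Finally, add a private rate $\zeta\in(0,\delta/2^{h+1})$ to every cell, chosen so that no strength in any configuration equals 1. Let $\theta>0$ be the smallest distance of a strength from 1. From now on, $\eta$ is sufficiently small in terms of these parameters.

We say that a cell is *present* if it stores the content. A *defect* of a block is a present row or an absent column. The construction has six properties.

**(P1)** Guards always have strength above 2. While all guards are present, each has strength at most $3+PAp_m$.

**(P2)** While all guards are present, every helper is weak. Its strength is at most $1-\delta/t+A/(m+1)+\zeta<1$.

**(P3)** Suppose that no guard is present, and that all present helpers belong to waves $1,\dots,i$ of one block. Then the present helpers of wave $i$ are strong. Indeed, each reservoir user sees at most $2t-1$ copies, where $t=2^{i-1}$, and $1-1/t+Ap_{2t-1}>1$.

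**(P4)** A column is strong if its stripe has at most $k-1$ present columns, or if its block has no present row. Its strength is then at least $\alpha p_k=1+\delta$.

**(P5)** A row is weak if all its helpers are present and every stripe of its block has at least $k-1$ present columns. Its strength is then at most $\sigma p_k+ap_{g+1}+\zeta<1$.

**(P6)** In a block with at most $R$ defects, columns have strength at least $(1+\delta)(1-R/s')\ge1+\delta/2$. Rows have strength at most $1-\delta+R\alpha/s'+\zeta\le1-\delta/2$. Both bounds hold whatever the state of the helpers and guards.

Let $x^\circ$ be the configuration consisting of all guards and all columns.

**Lemma D.1.** *Consider $N$ contents of this type. Suppose that, for every $\eta>0$ and all small $q$, w.h.p. (U) holds everywhere and (L) holds at the guard, helper and column caches. Then, at any fixed time, w.h.p. all but $o(1)N$ of these contents have no defect in any block.*

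Note that (L) is not required at the rows.

*Proof.* Fix a content and a block, and consider the horizon $[-W,0]$ with $W=q^{-\kappa-3}$. We discard the exceptional events in (F1) and (F3).

*Resetting the block.* We describe a pattern of the Poisson processes that removes all defects from any initial state.

To *propose a set of cells* means the following. In a period of length $1/q$, each of them receives a private proposal in the middle third, and there is no other proposal. This has probability bounded away from 0. Since strengths cannot decrease without insertions, (F1) implies that no weak copy remains during the last sixth of such a period.

The pattern has five steps. We also require that it contain no $(1+\theta)$-lapse, except for the guards after step 1. By (F2), copies that stay strong are then retained.

1. Propose all guards. Require also that each guard have a Poisson point below level 1 in the last time unit of the period, which ends at a time $v$. At time $v$, all guards are present. By (P2), no helper is present in any block. Every present column has been strong for longer than $T^-$.

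2. During $[v,v+T^+]$, there is no proposal. Each guard has a $(3+PAp_m)$-gap on $[v,v-1+T^-]$ and a $(3+PA)$-gap on $[v-1+T^-,v+T^+]$. By (L), no guard leaves before $v-1+T^-$. Hence no guard is refreshed in the first interval, by (P1), or in the second, since $3+PA$ bounds its strength. By (U), all guards are gone at time $v+T^+$.

3. Propose just enough columns, absent at time $v$, to bring every stripe of the block to at least $k-1$ present columns. By (P4), the columns of the affected stripes are strong. The other present columns also stay strong, because no row is inserted.

4. For $i=1,\dots,h$ in turn, propose the helpers of wave $i$ of the block. By (P3), they remain until the end of that period. By (P5), all rows of wave $i$ are then gone.

5. Propose all columns of the block. By (P4), they remain. The block has no defect during the last third of this period.

The gaps in step 2 have probability at least
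$$\exp\big(-\kappa L-m(3+PA)(2\eta L+1)\big)\ge q^{\kappa+1/2}$$
for small $\eta$ and $q$. They are independent of the other requirements. The proposals and the points required in step 1 have probability bounded away from 0, whichever set is needed in step 3. Forbidden lapses have probability $o(1)$.

The pattern thus has length $O(1/q)$ and conditional probability at least $q^{\kappa+1}$, given any past. The horizon contains $\Omega(q^{-\kappa-2})$ disjoint opportunities for it. With probability $1-o(1)$, it occurs at least once.

*Keeping the block.* Say that a row is *marked at $t$* if it receives a proposal in $[t-q^{-1+\delta/2-3\eta},t]$. Say that a column is marked at $t$ if one of its $(1+\delta/2)$-lapses ends in $[t-q^{-1-\eta},t]$.

A given cell is marked at some time in a given unit interval with probability $O(q^{\delta/2-3\eta})=O(q^{\delta/4})$. These events are independent for distinct cells. By (8), the probability that $R$ cells are ever marked simultaneously during the horizon is
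$$O(Wq^{R\delta/4})=o(1).$$

After a reset, (P6) applies up to and including the first time at which there are $R$ defects. Throughout this time, every defect is marked. For a present row, this follows from (F1). An absent column was present within the last $q^{-1-\eta}$ time units, by (F3), and its eviction required a lapse, by (F2).

Hence, with probability $1-o(1)$, the block never reaches $R$ defects after a reset. With probability $1-o(1)$, no cell is marked at time 0 either. The block then has no defect at time 0.

*Passing to $N$ contents.* The exceptional events concerning marks, (F1) and (F3) depend only on each content's own processes, so they are independent. The lower bound $q^{\kappa+1}$ for a reset pattern remains valid conditionally on the processes of all other contents. The number of contents with no such pattern is therefore dominated by a binomial variable of mean $o(1)N$. The law of large numbers and a sum over the $n$ blocks finish the proof. ∎

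### C. The network

Create $K+1$ *levels*, each with $M=n\max(ks,s')$ BSs. There are $K$ original types, each with the demand described above.

- The columns of type $j$ are distinct BSs of level $j$.
- The rows of type $j$ are distinct BSs of level $j+1$.
- Each type has its own $m$ additional BSs as guards.
- All types use the same further set of BSs as helpers.

Take $c=1+\delta$ and add fillers as in Lemma C.1. That lemma gives (U). We now establish (L) one group of caches at a time.

A guard cache or a level-1 cache can store only $N$ original contents. It holds at least $\delta N/2$ fillers, so it satisfies (L).

By (F3), (F2) and (P1), all guards of a content are then present at a fixed time, unless a 2-lapse has ended within the last $q^{-1-\eta}$ time units. This has probability $o(1)$, independently across contents. By (P2) and Lemma C.1(2), w.h.p. only $o(1)N$ contents have a present helper. The helper caches are thus almost full of fillers, and they too satisfy (L).

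Suppose now that level $j\le K$ satisfies (L). By Lemma D.1, w.h.p. only $o(1)N$ contents of type $j$ have a present row. Each cache of level $j+1$ therefore holds at most $(1+o(1))N$ original contents, and Lemma C.1(3) gives (L) there.

By induction, the network is balanced. Moreover, w.h.p. all but $o(1)N$ original contents are in configuration $x^\circ$.

### D. The efficiency

Every slot occupied by a filler contributes hit rate 1. In configuration $x^\circ$, an original content has hit rate $ns(\alpha+k\zeta)+PA+m(2+\zeta)$ and occupies $nks+m$ slots. As $N\to\infty$ and then $q\to0$, the stationary hit rate divided by $N$ therefore tends to
$$cB+K\big[ns(\alpha-k+k\zeta)+PA+m(1+\zeta)\big].\tag{9}$$

For comparison, store every original content in all its rows, and use fillers in the remaining slots. This allocation is feasible. Its hit rate divided by $N$ is asymptotically at least
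$$cB+Kn\,(s\alpha+s'a-s').\tag{10}$$

The number of BSs is $(K+1)M+Km$ plus the number of helpers, which does not depend on $K$. Divide (9) and (10) by $Kns$, and take $n$ and $K$ large. Then $cB/(Kns)=k+O(\delta)$, and the two expressions become
$$\frac1{p_k}+O(\delta)\qquad\text{and}\qquad \frac1{p_k}+k-\frac{p_{k+1}}{p_k}+O(\delta),$$
with constants that depend only on $k$ and $p$. The limiting efficiency is therefore at most
$$\frac1{1+kp_k-p_{k+1}}+O(\delta).$$
Choosing first $k$ and then $\delta$ makes this at most $1/(1+\chi(p))+\varepsilon$. ∎
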